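# How Much History Does Reward Need? Sharp Window Bounds for a Markov Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov reward cannot express every set of acceptable policies (SOAP). Abel et al. [1] address this with a reward automaton that tracks subsets of the SOAP and may depend on arbitrarily old events. We show that a short window of recent experience suffices, and we determine how short. When all transitions have positive probability, any SOAP of VC dimension $d$ (DS dimension, for more than two actions) is exactly the set of optimal Markov policies for some reward on the last $d+1$ state-action pairs. In ergodic environments of diameter $D$ the window is $Dd+1$, which is optimal for every $D$ and $d$. In arbitrary $n$-state environments, where the existence claim of [1] can fail, we characterize the expressible SOAPs. Each one with $K$ behaviors is expressed by a window of length $n(\lfloor\log_2K\rfloor+2)+1$. We also determine the best exponent in the value gap between good and bad policies, and the cost of letting the agent see the window.

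**Keywords:** Reward, Expressivity, Reward Machines, VC Dimension, Markov Decision Process.

# 1 Introduction

A designer, Alice, has a set of acceptable policies $\Pi_G$ for a Markov environment. She wants a reward under which a learner, Bob, finds exactly these policies optimal. Abel et al. [2] showed that Markov reward is not always enough: it can fail on a task as simple as "act differently in these two states". Later work considers vector-valued rewards [3], axioms for reward [4], and other ways to specify objectives [5].

The closest work to ours is [1]. Its Proposition 1 asserts that, once preferences about zero-probability events are excluded, every SOAP is expressed by a *reward bundle*, a form of reward machine [6]. That bundle has $2^{|\Pi_G|}$ states and records which acceptable policies are still consistent with Bob's actions. The result bounds neither how far back the reward must look nor how strongly it separates good policies from bad ones.

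**Results Overview.** We give sharp bounds on both quantities. Let the SOAP have $K$ distinct behaviors and dimension $d\le\log_2K$.

| Setting | Sufficient window | Worst-case optimality |
|---|---|---|
| Ergodic environment, diameter $D$ | $Dd+1$ | exact |
| Acceptable policies have diameter at most $D$ | $D\lfloor\log_2K\rfloor+1$ | exact |
| Any $n$-state environment, any expressible SOAP | $n(\lfloor\log_2K\rfloor+2)+1$ | leading term |
| As in row two, but Bob may use the window | $D(K-1)+1$ | exact, even for $d=1$ |

The first bound has no further dependence on the number of states, actions, or acceptable policies. The third covers every instance in which the bundle of [1], or any other bundle, expresses the task to a Markov agent. We also reduce the exponent in the value gap from $K$ to the optimal $\lfloor\log_2K\rfloor+1$.

## 1.1 Preliminaries: CMPs, Tasks, and Window Rewards

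A controlled Markov process (CMP) $E=(\mathcal S,\mathcal A,p,\gamma,s_0)$ has $n$ states, $k$ actions, and discount $0<\gamma<1$. A *pair* is an element of $\mathcal S\times\mathcal A$, and $x_t=(s_t,a_t)$. Let $\Pi$ be the deterministic stationary Markov policies and $\Sigma\supseteq\Pi$ the stochastic ones. For $y=(s,a)$, write $\pi(y)=\pi(a\mid s)$.

For $g\in\Pi$, let $R(g)$ be the set of states that $g$ can reach from $s_0$. Its *behavior* is $[g]=\{(s,g(s)):s\in R(g)\}$. Two distinct behaviors take different actions at some state that both reach, since otherwise their trajectories would agree by induction on time. Define

$$\operatorname{dist}(\pi,g)=\max_{y\in[g]}\,(1-\pi(y)).$$

This is the distance, in maximum per-state total variation, from $\pi$ to the set of policies with the same trajectory distribution as $g$.

A *SOAP* is a nonempty set $\Pi_G\subseteq\Pi$. Throughout, $K$ is its number of behaviors and $m=\lfloor\log_2K\rfloor$. A *reward bundle* is a finite automaton that reads pairs and emits rewards. Its product with $E$ is the *Split-MDP* of [1].

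**Definition 1.** An *$L$-window reward* has the form $r_t=r(x_{t-L+1},\dots,x_t)$, where $x_t$ is a blank symbol for $t<0$. It is a bundle whose state is the previous $L-1$ pairs.

**Definition 2.** Let $V(\pi)=\mathbb E^\pi\sum_t\gamma^tr_t$. A reward *realizes* $\Pi_G$ if $\arg\max_{\pi\in\Pi}V(\pi)=\Pi_G$. The realization is *strong* if every maximizer over $\Sigma$ has the trajectory distribution of an acceptable policy. It is *open* if the acceptable policies are also optimal in the Split-MDP. For rewards in $[-1,1]$, the *margin* is the optimal value over $\Pi$ minus the best value over $\Pi\setminus\Pi_G$.

**Definition 3.** A policy $g\in\Pi$ has *diameter at most $D$* if, for all $u,v\in R(g)$, including $u=v$, running $g$ from $u$ visits $v$ at one of the times $1,\dots,D$ with positive probability. When all acceptable policies have this property, $\rho>0$ denotes the least of these probabilities over $g\in\Pi_G$ and $u,v\in R(g)$. The CMP is *$D$-ergodic* if every $g\in\Pi$ has $R(g)=\mathcal S$ and diameter at most $D$.

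A policy under which $s_0$ is recurrent has diameter at most $n$. A CMP whose transition probabilities are all positive is $1$-ergodic.

**Definition 4** (Daniely and Shalev-Shwartz [7]). For $X\subseteq\mathcal S$, a nonempty set $C\subseteq\mathcal A^X$ is a *pseudo-cube* if, for each $c\in C$ and $s\in X$, some member of $C$ differs from $c$ exactly at $s$. For $H\subseteq\Pi$, the dimension $\operatorname{DS}(H)$ is the largest $|X|$ for which the restriction $H|_X$ contains a pseudo-cube.

With two actions this is the VC dimension. Projections of pseudo-cubes are pseudo-cubes. By induction, a pseudo-cube on $X$ has at least $2^{|X|}$ points, so $\operatorname{DS}(H)\le\log_2|H|$.

**Values of Window Rewards.** Let $\nu^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s)$. A *walk* is a sequence of pairs $h=(y_1,\dots,y_\ell)$ whose consecutive transitions have positive probability. If $u$ is its first state, put

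$$\Phi_h(\pi)=\nu^\pi(u)\prod_{i=1}^{\ell}\pi(y_i).$$

Paying $1$ whenever the last $\ell$ pairs spell $h$ gives a value equal to $\Phi_h$ times a positive constant independent of $\pi$. Hence every function in

$$\mathcal V_L=\operatorname{span}\{\Phi_h: h\text{ is a walk of at most }L\text{ pairs}\}$$

is the value of an $L$-window reward. This space contains the constants, since the one-pair walks sum to $1$. Its members depend only on the trajectory distribution. They are Lipschitz on $\Sigma$, because $(I-\gamma P_\pi)^{-1}$ is smooth in $\pi$.

# 2 Results.

We formalize the exclusion of zero-probability preferences in [1] as follows. The condition is necessary for any realization, and we assume it throughout.

**Assumption 1.** If $g\in\Pi_G$, $g'\in\Pi$, and $[g']=[g]$, then $g'\in\Pi_G$.

Two small examples show what can be hoped for. Both have states $s_0,u,v$, two actions, and $\Pi_G=\{\pi:\pi(u)\ne\pi(v)\}$.

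First, let $s_0$ lead to $u$ or $v$ with equal probability, and let $u$ and $v$ be absorbing. Every policy reaches every state, so Assumption 1 holds. Fix the action at $s_0$. The equal mixture of $(\pi(u),\pi(v))=01,10$ has the same trajectory distribution as the equal mixture of $00,11$. No reward realizes this SOAP, so Proposition 1 of [1] needs a further hypothesis.

Second, let all transitions be uniform. In any open realization, action $0$ is optimal at time $1$ in both $u$ and $v$. Some optimal Split-MDP policy takes it in both, and so matches no acceptable policy. Thus one cannot require *all* optimal Split-MDP policies to be acceptable, and Definition 2 does not.

We now state the main result.

**Theorem 1.** *In a $D$-ergodic CMP, every SOAP is strongly realized by a window reward of length $D\cdot\operatorname{DS}(\Pi_G)+1$.*

The first ingredient lets a window evaluate Bob's policy at any chosen state, at a cost of $D$ steps.

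**Lemma 1.** *In a $D$-ergodic CMP, let $y_0,\dots,y_j$ be any pairs, with $y_0$ at state $u$. Then $\nu^\pi(u)\prod_{i=0}^j\pi(y_i)$ belongs to $\mathcal V_{Dj+1}$.*

### Proof of Lemma 1.

Fix a target state $v$. Following the attractor construction for reachability games, set $X_0=\{v\}$ and

$$X_{i+1}=X_i\cup\{s:p(X_i\mid s,a)>0\text{ for every }a\}.$$

The *rank* of $s$ is the least $i$ with $s\in X_i$, or $\infty$ if there is none. Every $s\neq v$ has an action whose successors all have rank at least $\operatorname{rank}(s)-1$. Let $\sigma\in\Pi$ use these actions, with an arbitrary action at $v$.

Under $\sigma$, rank falls by at most one per step. Since $\sigma$ can reach $v$ within $D$ steps from every state, all ranks are at most $D$. Since it can return from $v$ within $D$ steps, the arbitrary action at $v$ has a successor of rank at most $D-1$. At any other state, every action has a successor of smaller rank, by definition.

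Define a *route* from a pair $x$ as follows. Move to a fixed successor of least rank. If that state is $v$, stop. Otherwise append any pair at that state and repeat from the new pair. Routes have at most $D-1$ pairs. They are the leaves of a finite tree that branches over all actions, so $\sum_q\prod_i\pi(q_i)=1$ for every $\pi\in\Sigma$, where $q$ ranges over routes.

If $h$ is a walk ending in $x$ and $y$ is a pair at $v$, it follows that

$$\sum_q\Phi_{hqy}(\pi)=\Phi_h(\pi)\,\pi(y).$$

So multiplication by $\pi(y)$ maps $\mathcal V_L$ into $\mathcal V_{L+D}$. Apply this $j$ times to $\Phi_{(y_0)}$. $\square$

The second ingredient is due to Hanneke et al. [8], who establish it in proving their Sauer inequality. We include a short proof.

**Lemma 2.** *If $\operatorname{DS}(H)\le d$, every function on $H$ is the restriction of a polynomial of degree at most $d$ in the variables $\pi(y)$.*

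### Proof of Lemma 2.

Otherwise some nonzero $\mu:H\to\mathbb R$ is orthogonal to all such polynomials. Take a minimal set of states $X$ on which the marginal of $\mu$ is nonzero. Then $|X|>d$. Summing this marginal over any one coordinate gives zero, so its support is a pseudo-cube in $H|_X$, a contradiction. $\square$

### Proof of Theorem 1.

Let $d=\operatorname{DS}(\Pi_G)$. If $d=0$, then $\Pi_G=\{g\}$ and the Markov reward $\mathbb 1\{a=g(s)\}$ works. Assume $d\ge1$.

Call a tuple of pairs $(y_0,\dots,y_d)$, with repetitions allowed, *forbidden* if no acceptable policy plays all of them. Let $H$ be the set of deterministic policies that play no forbidden tuple. Then $H\supseteq\Pi_G$, and the two sets have the same restriction to any $d+1$ states. Hence $\operatorname{DS}(H)=d$. We penalize the policies outside $H$ and interpolate on those inside it.

- *Penalty.* Let $Q(\pi)=\sum\nu^\pi(u_0)\prod_{i=0}^d\pi(y_i)$, where the sum is over forbidden tuples and $u_0$ is the state of $y_0$. Then $Q\ge0$, $Q=0$ on $H$, and $Q\in\mathcal V_{Dd+1}$ by Lemma 1.
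- *Interpolant.* By Lemma 2, some polynomial $P$ of degree at most $d$ equals $0$ on $\Pi_G$ and $-1$ on $H\setminus\Pi_G$. Summing the function in Lemma 1 over $y_0$ shows that each monomial of $P$ lies in $\mathcal V_{Dd+1}$.

Set $V=P-MQ$ for a large constant $M$. This function vanishes on $\Pi_G$. By ergodicity and compactness, $\eta=\min_{\pi\in\Sigma,\,s}\nu^\pi(s)$ is positive.

Given $\pi\in\Sigma$, let $\hat\pi\in\Pi$ choose a most likely action of $\pi$ at each state. Each chosen action has probability at least $1/k$.

If $\hat\pi\notin H$, then $Q(\pi)\ge\eta k^{-d-1}$. Since $P$ is bounded, a large $M$ makes $V(\pi)<0$ for all such $\pi$.

Suppose instead that $\hat\pi\in H$. For $a\ne\hat\pi(s)$, the pair $(s,a)$ followed by $d$ copies of $(s,\hat\pi(s))$ is forbidden. Summing over $a$ gives $Q(\pi)\ge\eta k^{-d}\operatorname{dist}(\pi,\hat\pi)$. Since $P$ is Lipschitz, a large $M$ gives, for all such $\pi$,

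$$V(\pi)\le P(\hat\pi)-\operatorname{dist}(\pi,\hat\pi).$$

The right side is negative unless $\pi=\hat\pi\in\Pi_G$. $\square$

Next we drop all conditions on the unacceptable policies. Let $\tau$ be the least integer for which the acceptable behaviors can be ordered $[g_1],\dots,[g_K]$ so that each $[g_i]$ has a subset $T_i$ of at most $\tau$ pairs contained in no later behavior. This is the recursive teaching dimension [9], applied to behaviors.

The usual halving argument gives $\tau\le m$. Among two or more behaviors, choose a state where two of them take different actions. One of these two pairs belongs to at most half of the behaviors. Keep those behaviors and repeat. At most $m$ pairs isolate one behavior, which we place first before ordering the rest in the same way.

**Theorem 2.** *If every acceptable policy has diameter at most $D$, then $\Pi_G$ is strongly realized by a window reward of length $D\tau+1\le D\lfloor\log_2K\rfloor+1$.*

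This does not subsume Theorem 1, since recursive teaching dimension can be quadratic in VC dimension [10].

### Proof of Theorem 2.

We first record a bound that is used again below. For $g\in\Pi_G$, $x\in[g]$, and $\pi\in\Sigma$,

$$\Pr{}^\pi(\text{one of the }D\text{ pairs after }x\text{ lies outside }[g])\ \ge\ \rho\operatorname{dist}(\pi,g).\tag{1}$$

Indeed, the probability of staying in $[g]$ is $\mathbb E^g[\prod_{i=1}^D\pi(x_i)\mid x_0=x]$. With probability at least $\rho$, this product includes a pair attaining $\operatorname{dist}(\pi,g)$. The same bound holds for times $0,\dots,D$ from $s_0$.

If $K=1$, use the reward $\mathbb 1\{x_t\in[g_1]\}$. Otherwise $\tau\ge1$, and we may take every $T_i$ nonempty. Join its pairs into a walk $h_i$ within $[g_i]$ that has at most $D(\tau-1)+1$ pairs. Let $F_i=\Phi_{h_i}$, and let $\delta_i(\pi)$ be the probability in (1) for $g_i$ and the last pair of $h_i$. Both $F_i$ and $F_i\delta_i$ lie in $\mathcal V_{D\tau+1}$, and

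$$F_i(g_i)>0,\qquad\delta_i(g_i)=0,\qquad F_i(g_j)=0\quad(j>i).$$

Put $\Psi(\pi)=-\min_j\operatorname{dist}(\pi,g_j)$. It suffices to find $V\in\mathcal V_{D\tau+1}$ with $V\le\Psi$ on $\Sigma$ and equality at every $g_j$.

Start from the constant $V=\min\Psi$ and process $i=K,\dots,1$. Suppose $V\le\Psi$, with equality at $g_j$ for all $j>i$. Define

$$\alpha=\frac{\Psi(g_i)-V(g_i)}{F_i(g_i)}\ge0,\qquad V'=V+\alpha F_i-\beta F_i\delta_i.$$

For any $\beta$, we have $V'(g_j)=\Psi(g_j)$ for all $j\ge i$. It remains to choose $\beta$ so that $V'\le\Psi$.

Write $e=\operatorname{dist}(\pi,g_i)$. The functions $F_i$ and $\Psi-V-\alpha F_i$ are Lipschitz and are constant where $e=0$, and the second vanishes there. So for some $C>0$,

$$\Psi-V-\alpha F_i\ge-Ce,\qquad F_i\ge F_i(g_i)-Ce.$$

Let $\epsilon=F_i(g_i)/(2C)$ and $\beta=\max(1,\alpha)/(\rho\epsilon)$. If $e\le\epsilon$, then $F_i\ge C\epsilon$, and (1) gives $\beta F_i\delta_i\ge Ce$. If $e>\epsilon$, then (1) gives $\beta F_i\delta_i\ge\alpha F_i$. In both cases $V'\le\Psi$. $\square$

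The same windows also express rankings.

**Corollary 1.** *In the setting of Theorem 1 or 2, a window of the stated length can give the acceptable behaviors any prescribed values $c_1,\dots,c_K$, with all other deterministic policies strictly below them.*

For Theorem 1, let $P$ interpolate the $c_j$ on $\Pi_G$ and a smaller constant on $H\setminus\Pi_G$. For Theorem 2, use $\Psi(\pi)=\max_j\{c_j-\lambda\operatorname{dist}(\pi,g_j)\}$ with $\lambda>\max_jc_j-\min_jc_j$.

The preceding proofs use large constants. Our next construction controls the size of the rewards. It draws on the halving algorithm [11], and is similar in spirit to the partial identification of Wigderson and Yehudayoff [12].

**Theorem 3.** *If every acceptable policy has diameter at most $D$, then a $(Dm+1)$-window reward with values in $[-1,1]$ realizes $\Pi_G$ with margin at least $(\gamma^D\rho)^{m+1}/(m+2)$.*

### Proof of Theorem 3.

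All policies in this proof are deterministic. For a set $B$ of acceptable behaviors, write $\pi\in B$ when $[\pi]\in B$. Let $B_y$ be the members of $B$ that contain the pair $y$.

Call $y$ a *surprise* if $|B_y|\le|B|/2$. At each state, at most one action is not a surprise. Call a member of $B$ *central* if it contains no surprise. There is at most one central member.

Suppose all members of $B$ contain a pair $x$. Let $\delta(\pi)$ be the probability of a surprise when $\pi$ is run for $D$ steps after $x$. Then:

1. Every noncentral $g\in B$ has $\delta(g)\ge\rho$, by the definition of $\rho$.
2. If $c$ is central, then $\delta(c)=0$, and $\delta(\pi)\ge\rho$ whenever $[\pi]\neq[c]$. This follows from (1), because the first pair outside $[c]$ is a surprise.

*Claim.* Let $|B|<2^j$, let $I=[b,b+w]$ contain $0$, and let $f:B\to I$. There is a function $U$ of the $Dj$ pairs after $x$, with $|U|\le(j+1)w\rho^{-j}$, whose expectation under $\pi$ is $f(\pi)$ if $\pi\in B$ and at most $b$ otherwise.

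We induct on $j$. If $B$ is empty, as it must be for $j=0$, take $U=b$. Otherwise let $\phi=f(c)$ if there is a central $c$, and $\phi=b$ if there is none. For noncentral $g\in B$, put

$$f'(g)=\frac{f(g)-\phi}{\delta(g)},\qquad I'=\frac{I-\phi}{\rho}.\tag{2}$$

The interval $I'$ contains $0$ and all values of $f'$. For each surprise $y$ we have $|B_y|<2^{j-1}$, so induction supplies a function $U_y$ for $(y,B_y,f',I')$. Set $U=\phi$ if the next $D$ pairs contain no surprise. If the first surprise among them is $y$, set $U=\phi+U_y$, with $U_y$ evaluated on the pairs following $y$.

A central $c$ receives $\phi=f(c)$. A noncentral $g\in B$ plays only surprises $y$ with $g\in B_y$, so its expectation is $\phi+\delta(g)f'(g)=f(g)$. Any $\pi\notin B$ lies in no $B_y$, so its expectation is at most $\phi+\delta(\pi)(b-\phi)/\rho$. This is at most $b$, by fact 2 or because $\phi=b$. Finally, $|U|\le w+jw\rho^{-j}$. The claim follows.

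Now take $B$ to be all acceptable behaviors, $f=0$, and $I=[-1,0]$. Replace $\delta$ and $\rho$ by

$$\delta_0(\pi)=\sum_{(s,a)\text{ a surprise}}\nu^\pi(s)\pi(a\mid s),\qquad\rho_0=(1-\gamma)\gamma^D\rho.$$

Facts 1 and 2 hold for these quantities, by considering times $0,\dots,D$. Define $\phi,f',I'$ as in (2) using $\delta_0$ and $\rho_0$. Each surprise has $|B_y|<2^m$, so the claim supplies $U_y$ with $j=m$ and $w=1/\rho_0$. Pay

$$r_t=\phi+\gamma^{-Dm}\,U_y(x_{t-Dm+1},\dots,x_t)$$

when $y=x_{t-Dm}$ is a surprise, and pay $\phi$ otherwise. The calculation above shows that $(1-\gamma)V$ is $0$ on $\Pi_G$ and at most $-1$ on the rest of $\Pi$. Moreover,

$$|r_t|\le\frac{m+2}{(1-\gamma)(\gamma^D\rho)^{m+1}}.$$

Dividing the reward by this bound gives the stated margin. $\square$

We now remove all conditions on the environment. A *lottery* draws one deterministic policy at the start and follows it forever.

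**Theorem 4.** *For any CMP and SOAP, the following are equivalent.*

*(a) Some bounded history-dependent reward realizes $\Pi_G$.*

*(b) No lottery that gives positive weight to an unacceptable policy has the same trajectory distribution as a lottery over $\Pi_G$.*

*(c) A window reward of length $n(\lfloor\log_2K\rfloor+2)+1$ realizes $\Pi_G$.*

Convex separation is a standard tool for such criteria [2, 3]. The main content here is the length in (c). Under Assumption 1, condition (b) holds in every deterministic CMP, since distinct behaviors there produce distinct single trajectories.

### Proof of Theorem 4.

Clearly (c) implies (a). Also (a) implies (b), because value is linear in the trajectory distribution. We show that if (c) fails, then (b) fails.

We use a fact of Kahle [13, Lemma 9]: *a nonzero function on a Boolean cube that is orthogonal to all polynomials of degree at most $j$ has at least $2^j$ positive entries.* For $j=0$ this holds because the entries sum to zero. For $j\ge1$, split the cube along a coordinate separating two points of the support. Both restrictions are nonzero and orthogonal to degree $j-1$, so induction applies.

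A *history* is a walk from $s_0$. For $\pi\in\Pi$, let $\chi_h(\pi)\in\{0,1\}$ indicate that $\pi$ plays every pair of the history $h$. This depends only on $[\pi]$, and the probability of $h$ is $\chi_h(\pi)$ times a positive constant.

Put $N=n(m+2)$, and let $W$ be the span of the $\chi_h$ for histories of at most $N$ pairs. This space contains the constants. An $(N+1)$-window recognizes these histories by the blank preceding them, so every member of $W$ is the value of such a reward.

If (c) fails, no member of $W$ is zero on $\Pi_G$ and negative elsewhere. By linear programming duality, there is a $\mu:\Pi\to\mathbb R$ orthogonal to $W$ that is nonpositive and not identically zero on $\Pi\setminus\Pi_G$. We show that $\mu$ is orthogonal to $\chi_w$ for *every* history $w$.

We may assume that $w$ uses one action per state, since otherwise $\chi_w=0$. Erasing loops splits $w$ into a simple path $C_0$ from $s_0$ and simple cycles $C_1,\dots,C_q$. Their union is connected, so we can order the cycles so that each shares a state with an earlier piece. The *parent* of a cycle is the earliest piece it meets. Let $z_i(\pi)$ indicate that $\pi$ agrees with $w$ on $C_i$ and all its ancestors. Then $\chi_w=\prod_{i=0}^qz_i$.

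Take a nonempty set $J$ of at most $m+1$ indices. Splice into $C_0$ the cycles indexed by $J$ and their ancestor cycles, once each and parents first. This gives a history $h$ with $\chi_h=\prod_{i\in J}z_i$.

To bound its length, fix a state $s$ of $w$, and let $C_e$ be the earliest piece containing $s$. Any other piece containing $s$ has a parent of index at most $e$. So each ancestral chain includes at most one piece containing $s$ other than $C_e$. Hence $s$ occurs at most $|J|+1\le m+2$ times in $h$, and $h$ has at most $N$ pairs.

Push $\mu$ forward to the cube under $\pi\mapsto(z_0,\dots,z_q)$. By the last two paragraphs, the result is orthogonal to all polynomials of degree at most $m+1$. It is positive only at images of acceptable behaviors, of which there are at most $K<2^{m+1}$. By Kahle's fact it is zero, so $\mu$ is orthogonal to $\chi_w$.

The positive and negative parts of $\mu$ therefore have equal mass and, once normalized, give every history the same probability. The positive part is supported on $\Pi_G$, and the negative part gives weight to an unacceptable policy. So (b) fails. $\square$

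## 2.1 Hard Instances

In every environment of this section there are two actions, transitions ignore the action, and some states are *marked*. We use two SOAPs, both of which require action $0$ at unmarked states. PARITY requires action $1$ at an even number of marked states. ONE requires action $1$ at exactly one marked state.

For $j\ge2$, let $E_{D,j}$ be a lazy random walk on a graph of diameter $D$ with $j$ marked vertices at mutual distance $D$. For even $D$, join $j$ paths of length $D/2$ at a common end. For odd $D$, attach a path of length $(D-1)/2$ to each vertex of a $j$-clique. In both cases mark the tips. This CMP is $D$-ergodic, and any $D(j-1)$ consecutive pairs miss a marked state.

Let $E'_{n,j}$ have uniform transitions on $n$ states, with $j$ marked states other than $s_0$. Here $D=1$ and $\rho=1/n$. The time $\theta$ at which all marked states have been visited is a sum of independent geometric variables, so

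$$\mathbb E\gamma^\theta=\prod_{i=1}^j\frac{\gamma i\rho}{1-\gamma+\gamma i\rho}\le j!\left(\frac{\rho}{1-\gamma}\right)^j.\tag{3}$$

**Theorem 5.** *Let $D,d\ge1$ and $n\ge d+2$. For each statement below, there is a realizable SOAP with $K=2^d$ and dimension $d$ for which it holds.*

*(a) The CMP is $D$-ergodic, and every realizing window has length at least $Dd+1$.*

*(b) The CMP has $n$ states, and every realizing window has length at least $d(n-d)+1$.*

*(c) The CMP is $1$-ergodic with $\rho=1/n$, and every history-dependent reward in $[-1,1]$ has margin $O_{d,\gamma}(\rho^{d+1})$.*

Thus the windows in Theorems 1–3 and the exponent of $\rho$ in Theorem 3 are optimal. The leading term in Theorem 4 is optimal when $1\ll\log K\ll n$.

### Proof of Theorem 5.

Use PARITY with $d+1$ marked states. It has $2^d$ members and dimension $d$. Compare the uniform lottery over it with the uniform lottery over the corresponding odd-parity policies.

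Condition on the state sequence, whose distribution is the same for all policies. If the pairs on which $r_t$ depends miss a marked state, flipping the action there exchanges the two lotteries and leaves $r_t$ unchanged. Such terms contribute equally to the two average values. Realization requires the averages to differ, so some window must contain every marked state.

For (a), use $E_{D,d+1}$.

For (b), take a directed path of $n-d-1$ unmarked states. Its end leads uniformly to the $d+1$ marked states, each of which leads back to its start. Visits to marked states are $n-d$ steps apart, which gives the bound.

For (c), use $E'_{n,d+1}$. All terms before time $\theta$ cancel, so the margin is at most $2\,\mathbb E\gamma^\theta/(1-\gamma)$. Now apply (3).

All three environments are ergodic, so the SOAPs are realizable by Theorem 1. $\square$

The bundle of [1] pays acceptable policies the largest possible reward at every step, so they remain optimal when Bob sees the reward state. Our last result gives the cost of that property.

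**Theorem 6.** *If every acceptable policy has diameter at most $D$, then a window of length $D(K-1)+1$ openly realizes $\Pi_G$ with margin at least $(\gamma^D\rho)^K$. For all $D\ge1$ and $K\ge2$, this length is necessary for some SOAP of dimension $1$. There are also such SOAPs, with $D=1$ and arbitrarily small $\rho$, for which every openly realizing bundle has margin $O_{K,\gamma}(\rho^K)$.*

### Proof of Theorem 6.

Pay $0$ if all pairs in the window lie in a single acceptable behavior, and pay $-1$ otherwise. Acceptable policies earn the maximum, $0$.

By (1), an unacceptable deterministic policy plays a pair $x\notin[g_1]$ by time $D$ with probability at least $\rho$. As long as some acceptable behavior contains every pair from $x$ onward, (1) eliminates that behavior within $D$ more steps with probability at least $\rho$. At most $K-1$ such eliminations are needed, and together with $x$ they fit in the window. So a penalty occurs by time $DK$ with probability at least $\rho^K$.

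For the lower bounds, use ONE with $K$ marked states, which has dimension $1$. Let $\pi_0$ be the unacceptable policy that always takes action $0$. Call an action *greedy* if it attains the maximum in the Bellman optimality equation of the Split-MDP. A policy is optimal from the start state exactly when it almost surely takes only greedy actions.

In $E_{D,K}$, any window of at most $D(K-1)$ pairs produced by $\pi_0$ misses a marked state. The acceptable policy that takes action $1$ there produces the same window with positive probability. A window specifies both the Split-MDP state and the action. So if the acceptable policies are optimal, then $\pi_0$ takes only greedy actions and is optimal too.

In $E'_{n,K}$, the same argument applied to entire histories shows that, for any openly realizing bundle, $\pi_0$ is greedy before time $\theta$. It therefore loses at most $2\,\mathbb E\gamma^\theta/(1-\gamma)$, and (3) completes the proof. $\square$

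For a concrete comparison, take uniform transitions on $n\ge2$ states and the task "use action $1$ in exactly one state". Set $r_0=0$ and

$$r_t=a_t-n\,a_ta_{t-1}\mathbb 1\{s_t\ne s_{t-1}\}.$$

A deterministic policy that uses action $1$ in $j$ states has expected reward $j(2-j)/n$ at every $t\ge1$, which is uniquely maximized at $j=1$. After scaling, this two-step window has margin at least $\gamma/((1-\gamma)n^2)$. An open realization needs a window of length $n$. Since visiting all states takes at least $n-1$ transitions, any openly realizing bundle, including that of [1], has margin at most $2\gamma^{n-1}/(1-\gamma)$.

## 2.2 Discussion

In ergodic environments, the worst-case history that reward needs is fixed by two quantities: the dimension of the task and the time needed to travel between states. In arbitrary environments, whatever bounded history-dependent reward can express to a Markov agent is already expressed by a window of about $n\log_2K$ steps.

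These gains have costs. Our short-window rewards use $p$ and $\gamma$, whereas the bundle of [1] does not. An agent that conditions on the window may also outscore the acceptable policies, which Theorem 6 shows to be unavoidable. We leave open how long the window must be when Alice does not know $p$, and whether a memoryless learner can find the optimal policies efficiently.
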